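# Distribution Matching for Crowd Counting Learns a Gaussian

Claude

*Autonomous unpublished manuscript*

## Abstract

DM-Count trains crowd counters with an Optimal Transport (OT) loss in order to avoid smoothing the annotated dots with Gaussians. We determine what this loss learns. Suppose that a crowd has $N$ people, that the predictor sees every head exactly, and that the annotator misses each head with a fixed probability $\varepsilon>0$. We prove that, as $N\to\infty$, the Bayes predictor is the Gaussian smoothed map of the heads. Its kernel adapts to the local crowd density $\rho$ and has variance
$$\frac{\varepsilon}{1-\varepsilon}\,\frac{\log N}{8\pi\rho}.$$
The approximation holds below the spacing between neighbouring heads, so in the limit the Bayes predictor localizes people no better than chance. Every other constant multiple of this width is suboptimal, and the excess risk of the exact head map tends to infinity. An unbalanced OT loss keeps its localization uniformly in $N$.

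## 1 Introduction

Crowd counting networks predict a density map and are supervised with one dot per person. The traditional target replaces each dot by a Gaussian [2], often with a width proportional to the local spacing between heads [3]. Wang, Liu, Samaras and Hoai [1] argued that this smoothing is harmful. Their method, DM-Count, compares the normalized prediction directly with the normalized dots through quadratic OT.

The generalization bounds in [1] say that the trained network approaches the risk of the best predictor for the same loss. They do not identify that predictor. With perfect annotations it is the map of the heads. Real annotations are imperfect, and whether OT removes the smoothing depends on what the best predictor becomes in that case.

We answer this question for large crowds. Balanced transport must compensate for every missed dot, which displaces mass at distance $r$ by about $1/r$. In the plane these contributions add up to a nearly Gaussian shift with variance of order $\log N$. The predictor cannot know the shift, and its best response turns out to be to average over it. The risk itself diverges like $\log N$, so the proof has to compare diverging risks up to a vanishing error.

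Our contributions are as follows.

- We show that the Bayes predictor of DM-Count is asymptotically a geometry-adaptive Gaussian smoothed map, and we find its width, including the constant.
- We show that it retains no peaks at individual heads, however small the fixed miss rate is.
- We bound the excess risk of other widths from below. For the exact head map it is at least of order $\log\log N$.
- We show that the effect disappears when no dots are missed or when mass conservation is relaxed.

## 2 Previous Work

### 2.1 Crowd Counting Losses

Gaussian targets go back to [2], and geometry-adaptive kernels to [3]. Wan and Chan [4] modelled annotation errors as random displacements. Unbalanced OT losses followed DM-Count [5, 6], and incomplete annotations are an explicit motivation for them in [7]. To our knowledge, the population minimizer of the balanced loss under missed dots has not been identified before.

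### 2.2 Optimal Transport

For measures of equal mass, $W_p^p(\nu,Z)$ is the minimum of $\int|x-y|^p\,d\pi$ over their couplings. We recall the quadratic duality [23]:
$$\tfrac12W_2^2(\nu,Z)=\max_\psi\int\psi\,dZ-\int\psi^*d\nu,\qquad \psi^*(x)=\max_y\big[\psi(y)-\tfrac12|x-y|^2\big].$$
Suppose that $\nu$ has a positive density and $Z$ has atoms $y_i$. The optimal potentials can then be taken as
$$u=\psi^*=\max_ip_i,\qquad p_i(x)=\psi(y_i)-\tfrac12|x-y_i|^2,\qquad \psi(y)=\min_x\big[u(x)+\tfrac12|x-y|^2\big].$$
The *cell* $\{u=p_i\}$ is sent to $y_i$. The optimal plan is carried by the graph $\Gamma$ of the subdifferential of the convex function $|x|^2/2+u$. On $\Gamma$ we have $\nabla u(x)=y-x=\nabla\psi(y)$ wherever the derivatives exist.

A Bayes predictor for this cost is a Wasserstein barycenter [8]. Sampling is known to bias Wasserstein minimizers [9]. The bias is explicit on the line [10, 11], and general error bounds under resampling appear in [12].

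The closest mathematical work concerns random matching. The linearization proposed in [13] gives the leading order of the cost [14, 15], and other powers are treated in [18]. For transport between a uniform sample and Lebesgue measure, Goldman and Huesmann [16] identified the logarithmically diverging Gaussian shift. Goldman, Huesmann and Otto [17] obtained sharp bounds on the remaining displacement. In these works both marginals are prescribed. Here one marginal is optimized over all measures.

## 3 Crowd Counting with Missed Dots

**The Crowd.** The image is the torus $\mathbb T=(\mathbb R/L\mathbb Z)^2$ with $L=\sqrt N$, so neighbouring heads are at distance of order one. Let $\rho(x)=\rho_1(x/L)$, where $\rho_1$ is a fixed smooth positive probability density on the unit torus. The heads $x_1,\dots,x_N$ are independent with density $\rho/N$. We write $X=\sum_i\delta_{x_i}$.

**The Annotation.** Fix $a>0$ and $\varepsilon\in(0,1)$. Let $y_i=x_i+\xi_i$ with $\xi_i\sim\mathcal N(0,a^2I)$, and let $b_i\sim\mathrm{Bernoulli}(1-\varepsilon)$, all independently. The annotation is $\mathbf z=\sum_ib_i\delta_{y_i}$. Put $Y=\sum_i\delta_{y_i}$ and $Z=N\mathbf z/\mathbf z(\mathbb T)$, with $Z=Y$ if $\mathbf z=0$.

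**The Loss.** A predictor is any measurable function of $X$ whose values are measures on $\mathbb T$. The DM-Count loss has a counting term, an OT term and a Total Variation (TV) term. The counting term depends only on the total predicted mass, and the other two depend only on the normalized prediction. Since the dots have continuous positions, the TV distance equals one almost surely for every predictor.

The shape of the prediction is therefore decided by the OT term. We normalize predictors $\nu=\nu(X)$ to mass $N$ and define the risk and the excess risk by
$$\mathcal R(\nu)=\frac1N\,\mathbb E\,W_2^2(\nu,Z),\qquad \mathcal E(\nu)=\mathcal R(\nu)-\inf_{\nu'}\mathcal R(\nu').$$
A Bayes predictor is one with $\mathcal E(\nu)=0$.

## 4 Bayes Predictors and Theoretical Analysis

All proofs are in the supplementary material. Let $\gamma_v$ be the centred Gaussian density on $\mathbb T$ with covariance $vI$, and define
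$$\mu=\sum_{i=1}^N\gamma_{\sigma_i^2}(\cdot-x_i),\qquad \sigma_i^2=\frac{\varepsilon}{1-\varepsilon}\,\frac{\log N}{8\pi\rho(x_i)}.$$
Constants may depend on $\rho_1,\varepsilon,a$ and on $\kappa$ below. Throughout, $N$ is large.

### 4.1 The Gaussian Learned by DM-Count

**Theorem 1.** *Let $0<\kappa\le1/10$, and let $\nu$ be any predictor with $\mathcal E(\nu)\le(\log N)^{-\kappa}$, for example a Bayes predictor. Then*

*a) the Gaussian smoothed map is asymptotically optimal:*
$$\mathcal E(\mu)\le C(\log N)^{-1/9};$$

*b) the predictor converges to it:*
$$\frac1N\,\mathbb E\,W_1(\nu,\mu)\le C(\log N)^{-\kappa/1000};$$

*c) localization is at chance level: for every fixed $r>0$,*
$$\frac1N\,\mathbb E\,\nu\{x:\min_i|x-x_i|\le r\}\longrightarrow\int\rho_1\big(1-e^{-\pi r^2\rho_1}\big).$$

Part b) says that $\nu$ can be turned into $\mu$ by moving each person's mass, on average, a vanishing fraction of the spacing between heads. The limit in c) is the score of the map $\rho$, which ignores the heads entirely. Both conclusions apply to any architecture and training procedure that achieves the stated excess risk.

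The expected distance to the nearest head is asymptotically $1/(2\sqrt\rho)$. Thus $\sigma_i$ is that distance multiplied by $\sqrt{\varepsilon\log N/(2\pi(1-\varepsilon))}$. This is the rule of [3], with the expected spacing in place of the measured one and with a multiplier set by the miss rate and the crowd size.

### 4.2 The Excess Risk of Other Widths

Let $\mu_\lambda$ be defined like $\mu$ with widths $\lambda\sigma_i$, so that $\mu_0=X$.

**Theorem 2.** *There is $c>0$ such that*

*a) for every fixed $\lambda>0$,*
$$\liminf_{N\to\infty}\mathcal E(\mu_\lambda)\ge c\log\frac{1+\lambda^2}{2\lambda};$$

*b) the exact head map satisfies* $\mathcal E(X)\ge c\log\log N$.

The bound in a) is positive unless $\lambda=1$, so the constant $1/(8\pi)$ cannot be changed. The proof also shows that $N^{-1}\mathbb EW_1(\mu_\lambda,\mu)$ stays bounded away from zero for $\lambda\ne1$. By b), the loss prefers the blurred map to a perfect detector by an unbounded margin.

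### 4.3 Complete Annotations and Unbalanced Transport

For $\tau>0$, let $U_\tau$ be the quadratic transport cost in which mass on either side may be left unmatched at price $\tau$ per unit. The following elementary comparison locates the cause of the blur.

**Theorem 3.** *For every $N$,*

*a) if $\varepsilon=0$, a minimizer $\nu$ of $\mathcal R$ satisfies $N^{-1}\mathbb EW_2^2(\nu,X)\le8a^2$;*

*b) for any $\varepsilon$, a minimizer $\nu$ of $\mathbb EU_\tau(\nu,\mathbf z)$ over predictors of arbitrary mass satisfies $N^{-1}\mathbb EU_\tau(\nu,X)\le8a^2+4\tau\varepsilon$.*

The loss of localization in Theorem 1 therefore needs both missed dots and exact mass conservation. This gives a population-level reason to use unbalanced losses.

## 5 Conclusion

In large crowds with missed dots, distribution matching reproduces geometry-adaptive Gaussian smoothing, at a width that the user does not control.

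The result is asymptotic and the width grows slowly. For $\varepsilon=0.1$ and $N=10^4$, the formula gives about $0.4$ nearest-neighbour distances. We make no accuracy claim at that size, and the result does not contradict the sharp maps reported in [1]. Our exponents are not optimized. Image boundaries, entropic regularization and fixed pixel grids, on which the TV term is not constant, are not covered.

## Broader Impact

Peaks in density maps are sometimes read as evidence for individual people. Our results show that their sharpness depends on the loss, the crowd size and the completeness of the annotations, even when every person is visible. This matters when such maps inform decisions about public safety.

---

# Supplementary Material: Proofs

Sections A and B show that transport from $\mu$ to the dots is a slowly varying Gaussian shift plus a much smaller local displacement. Section C removes a few further dots, as in the sprinkling method of percolation theory. This translates the cells at random while barely changing them, and yields a dual bound valid for all predictors. Section D uses the translated cells to exclude fine structure in the predictor.

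## A Notation and the Linearized Shift

Put
$$\ell=\log N,\qquad D=\ell^{\kappa/1000},\qquad \eta=\ell^{-1/2},\qquad s=\eta\ell=\ell^{1/2},$$
and let $R\asymp\ell^{100}$ be a power of two. We write
$$\langle\cdot\rangle=N^{-1}\mathbb E,\qquad \|F\|_p=\Big\langle\int|F|^pdx\Big\rangle^{1/p},\qquad P_vf=\gamma_v*f.$$
Implicit constants may depend on $p$. Let $\theta_r=r^{-2}\theta_1(\cdot/r)$ be a smooth radial mollifier supported in the disc of radius $r$. By Newton's theorem, $\theta_r-\theta_{2r}=\Delta\Theta_r$, where $\Theta_r=\Theta_1(\cdot/r)$ is smooth and supported in the disc of radius $2r$. We identify objects on $\mathbb T$ with periodic objects on $\mathbb R^2$.

Factor $b_i=b_i^+b_i'$ into independent Bernoulli variables with $\mathbb P(b_i'=0)=\eta$. The miss rate $\varepsilon^+$ of $b^+$ satisfies $1-\varepsilon=(1-\varepsilon^+)(1-\eta)$. Define $Z^+$ and $\mu^+$ using $b^+$ and $\varepsilon^+$. Let $\mathcal F$ be generated by $(x_i,y_i,b_i^+)_{i\le N}$.

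Pointwise bounds below hold outside an event of probability $N^{-A}$, for any prescribed $A$, with constants depending on $A$. With potentials normalized to mean zero, all our quantities are polynomially bounded in $N$. We therefore ignore this event in expectations and, by Markov's inequality, in conditional expectations.

Let $\mathcal L=-\operatorname{div}(\rho\nabla\,\cdot)$, inverted on functions of mean zero. Following [13, 14], define
$$g=\mathcal L^{-1}\theta_R*(Z-Y),\quad g^+=\mathcal L^{-1}\theta_R*(Z^+-Y),\quad H=\nabla g,\quad H^+=\nabla g^+,\quad h=g-g^+.$$

We use two standard elliptic facts. The first is the scale-invariant Calderón–Zygmund estimate $\|\nabla\mathcal L^{-1}\operatorname{div}F\|_p\lesssim\|F\|_p$ for $1<p<\infty$. The second concerns the Green function on the unit torus. It equals $-\log|x-y|/(2\pi\rho_1(y))$ plus a remainder with gradient $O(1+|\log|x-y||)$, and its second derivatives are $O(|x-y|^{-2})$. Consequently the kernel
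$$K(x,y)=\nabla\mathcal L^{-1}\big(\theta_R(\cdot-y)-\rho/N\big)(x)$$
satisfies $|K|\lesssim(R+|x-y|)^{-1}$ and $|\nabla K|\lesssim(R+|x-y|)^{-2}$. Integrating its leading term over $R<|x-y|<L/2$ gives
$$V(x):=\int K(x,y)^{\otimes2}\rho(y)\,dy=\frac{\ell}{8\pi\rho(x)}I+O(\log\ell),\qquad|\nabla V|\lesssim1/R.\tag{1}$$
Set $S=\eta V/(1-\varepsilon)$, and choose $s_0\asymp s$ with $S\ge2s_0I$.

**Lemma 1.**

*a) We have $\mu\asymp1$, $P_{C\ell}X\lesssim1$, $|\xi_i|+|H|+|H^+|\lesssim\ell$ and $|\nabla H|+|\nabla H^+|\lesssim\ell/R$.*

*b) For $\alpha\in\{X,Z,Z^+,\mu\}$ and a square $Q$ of side $t\in[1,L]$,*
$$\mathbb P(|\alpha(Q)-\rho(Q)|>\tau t)\le Ce^{-c\tau}.$$

*c) We have $\|\mu-\rho\|_p\lesssim\ell^{-1/2}$, $\|H\|_p+\|H^+\|_p\lesssim\ell^{1/2}$, $\|\nabla h\|_2\lesssim\ell^{1/4}$ and $\langle|Z-Z^+|(\mathbb T)\rangle\lesssim\eta$.*

*d) The fields $H,H^+$ are centred given $X$. Given $\mathcal F$, up to errors $O(R^{-1/4})$, the variable $h(x)$ is centred and $\nabla h(x)$ has law $\mathcal N(0,S(x))$. The last error is measured both in $W_1$ and in second moments.*

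*Proof.* The normalizing factor $N/\sum b_j$ equals $(1-\varepsilon)^{-1}+O(N^{-2/5})$. The densities $\mathbb EZ$ and $\mathbb E\mu$ equal $\rho+O(\ell/L^2)$, because the Gaussian kernels are symmetric. Also $\int K(x,y)\rho(y)dy=O(R^2/L)$.

Parts a)–c) now follow from the Bernstein and Rosenthal inequalities for sums over the heads, with a net of polynomial size for uniformity in $x$. For $\mu\asymp1$, use that every square of side $C\sqrt\ell$ contains $\asymp\ell$ heads. The same estimates give
$$H(x)=\sum_j\Big(\frac{b_j}{1-\varepsilon}-1\Big)K(x,y_j)+O(N^{-1/3}),\tag{2}$$
$$\sum_jK(x,y_j)^{\otimes2}=V(x)+O(\ell/R),\qquad\sum_j|K(x,y_j)|^3\lesssim1/R.\tag{3}$$
The analogue of (2) holds for $H^+$, and (3) also holds with weights $b_j^+/(1-\varepsilon^+)$.

The centring in d) follows from exchangeability of the weights. Subtracting the two versions of (2) expresses $\nabla h(x)$, given $\mathcal F$, as a sum of independent centred vectors $\zeta_j$ with total covariance $S(x)+O(\ell/R)$. Such a sum is within $C(\sum\mathbb E|\zeta_j|^3)^{1/3}$ in $W_1$ of the Gaussian with the same covariance, by Lindeberg replacement applied to a mollified test function. Now use (3). ∎

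## B The Local Displacement

Let $u,\psi,\Gamma$ be the optimal objects for $(\mu,Z)$, and let $u^+,\psi^+,\Gamma^+$ be those for $(\mu,Z^+)$. The first marginal is $\mu$ in both cases. Put
$$\Lambda(x_0)=\sup\{|y-x-H(x)|:(x,y)\in\Gamma,\ |x-x_0|\le R\},$$
and define $\Lambda^+$ likewise.

**Lemma 2.** *On $\Gamma$ and $\Gamma^+$ we have $|y-x|\lesssim\ell^3$. For every finite $p$, $\|\Lambda\|_p+\|\Lambda^+\|_p\lesssim D^{1/2}$. The same holds if the suprema are taken over radius $2R$.*

When one marginal is Lebesgue measure, sharper local bounds are in [16, 17]. Our marginal is random and nonconstant, so we give a direct proof. It uses Minty's parametrization [19] and the classical fact that this rotation linearizes the planar Monge–Ampère equation. The oscillation bound (4) is related to estimates in [20].

*Proof.* We treat $\Gamma$; the other case is identical. By Minty's theorem, $\Gamma=\{(z-v(z),z+v(z)):z\in\mathbb R^2\}$ with $v$ periodic and 1-Lipschitz. Moreover $2v=\nabla\tilde u$, where $\tilde u(z)=\min_x[u(x)+|x-z|^2]$. With $M=\sup|v|$, we have $|\tilde u-u|\lesssim M^2$.

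*Step 1: one scale.* Let $1\le r\le L/16$ be dyadic. Let $\chi$ be supported in $B(z_0,2r)$ with $|\nabla\chi|\le1$. Define $F_\pm(z\pm v(z))=(\chi/\rho)(z)$. These functions are single-valued almost everywhere. At an atom of $Z$, define $F_+$ by averaging under the optimal plan. Choose any of the available values at other points. Then $\int F_+dZ=\int F_-d\mu$.

In the plane, $\det(I+\nabla v)-\det(I-\nabla v)=2\operatorname{div}v$. Since $|\nabla\rho|\lesssim1/L$, the area formula gives
$$2\int\chi\operatorname{div}v=\int F_+\,d(\rho-Z)-\int F_-\,d(\rho-\mu)+O(r^3M/L).$$

We claim that, for a tiling by squares of side $t\le16r$,
$$\sum_Q\operatorname{osc}_QF_\pm\lesssim r^2/t.\tag{4}$$
The map $z\mapsto z\pm v(z)$ is 2-Lipschitz, proper and onto, with convex fibres. Hence the preimage of $Q$ is connected. If $\operatorname{osc}_QF_\pm=o>0$, then $o\lesssim r$, and the preimage meets $B(z_0,2r)$ and has diameter $\gtrsim o$. Its $t$-neighbourhood therefore has area $\gtrsim to$ inside $B(z_0,Cr)$. This neighbourhood lies in the preimage of $5Q$, so these neighbourhoods have bounded overlap. This proves (4).

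Let $d\ge1$ bound $|\alpha(Q)-\rho(Q)|/\mathrm{side}(Q)$ for $\alpha=Z,\mu$ and all squares with integer corners within distance $Cr+M$ of $z_0$. Each $F_\pm$ is $O(r)$ and is supported in such a square of side $16r$. Subdivide that square dyadically and telescope the values of $F_\pm$ at the centres.

The top square contributes $O(r^2d)$ to $\int F_\pm\,d(\rho-\alpha)$. By (4), each level contributes $O((r^2/t)\,dt)$, and the remainder inside the unit squares contributes $O(r^2d)$. Thus
$$\Big|\int\chi\operatorname{div}v\Big|\lesssim r^2d\log(2r)+r^3M/L.$$
Since $v$ is a gradient, $v*(\theta_r-\theta_{2r})=(\operatorname{div}v)*\nabla\Theta_r$. Hence
$$|v*\theta_r-v*\theta_{2r}|(z_0)\lesssim d\log(2r)+rM/L.\tag{5}$$

*Step 2: the global bound.* By [22], an $n$-point empirical measure from a density bounded above and below on the unit square is within $C_A(\log n)^{3/4}n^{-1/2}$ of its law in $W_\infty$, except with probability $O(n^{-A})$. Apply this to all heads and to the retained heads. It gives $\int|\nabla u|^2\lesssim W_2^2(\mu,Z)\lesssim N\ell^2$.

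If $(x,y)\in\Gamma$ and $|y-x|=2M$, monotonicity gives $|\nabla u|\gtrsim M$ on the disc of radius $M/10$ about $(x+y)/2$. So $M^4\lesssim N\ell^2$. We also have
$$2v*\theta_r=\nabla u*\theta_r+O(M^2/r).\tag{6}$$
For $r\asymp c_0L$, the right side is $O_{c_0}(\ell)$. Sum (5) up to this scale, using $d\lesssim\ell$ from Lemma 1b) and $|v-v*\theta_1|\le1$. We get $M\le C\ell^3+Cc_0M+O_{c_0}(\ell)$. Choosing $c_0$ small gives $M\lesssim\ell^3$.

*Step 3: scales below $R$.* Near a given point, only $R^{O(1)}$ squares enter (5) for $r\le R$. By Lemma 1b), $d$ then has moments of size $O(\log\ell)$. Write $\bar u=\theta_R*u$. Summing (5), and using (6) and $|\nabla^2\bar u|\lesssim M/R$, gives
$$\|2v-\nabla\bar u\|_p+\|\nabla u-\nabla\bar u\|_p\lesssim(\log\ell)^3.$$

*Step 4: scales above $R$.* Taylor's formula gives
$$Z-\mu=-\operatorname{div}(\mu\nabla u)+\operatorname{div}^2\Sigma_1,\qquad Y-\mu=\operatorname{div}j+\operatorname{div}^2\Sigma_2.$$
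Here $j=-\sum_i\xi_i\int_0^1\delta_{x_i+\tau\xi_i}d\tau$ satisfies $\|\theta_R*j\|_p\lesssim1$. The matrix measures $\Sigma_1,\Sigma_2$ have mass $O(\ell^6R^2)$ in each disc of radius $R$. Mollifying yields
$$\mathcal L(\bar u-g)=\operatorname{div}\big[\theta_R*((\mu-\rho)\nabla u+j)+O(1)\big].$$
The Calderón–Zygmund estimate, Hölder's inequality, Lemma 1c) and Step 3 now give
$$\|\nabla u-H\|_p\lesssim(\log\ell)^3+\ell^{-1/2}\|\nabla u-H\|_{2p}.$$
Starting from the bound $O(\ell^3)$, six iterations give $\|\nabla u-H\|_p\lesssim(\log\ell)^3$. Hence $\|2v-H\|_p\lesssim(\log\ell)^3$.

Finally, $2v-H$ is 3-Lipschitz, so $\|\Lambda\|_p\lesssim R^{2/p}(\log\ell)^3$. This is $O(D^{1/2})$ for large $p$, and therefore for every $p$. ∎

Call a point *good* if $\Lambda$, $\Lambda^+$ and $\mathbb E[\Lambda^+\mid X]$ are at most $D$ there. For every $A$, the unit neighbourhood of the set of bad points has expected area $O(N\ell^{-A})$. By Lemma 1b), the bad set also has expected mass $O(N\ell^{-A})$ under $Z$ and $Z^+$. Terms bounded by a power of $\ell$ are thus negligible on it.

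Within distance $R/2$ of a good point, the functions $u-g$, $\psi-g$, $u^+-g^+$ and $\psi^+-g^+$ have gradients $O(D)$. So does
$$m=\mathbb E[u^+\mid X],$$
because $H^+$ is centred. Everywhere, these gradients are $O(\ell^3)$.

## C Optimality of the Gaussian Map

For a pair $(x,y)$, write $w=y-x-H(y)$, where $y-x$ is the shortest displacement.

**Lemma 3.** *Let $\pi$ couple a predictor $\nu$ with $Z$, with $\langle\int|y-x|d\pi\rangle\lesssim\ell$. Let $f$ be smooth, depend only on $X$, and satisfy $|\nabla f|\lesssim\ell^3$. Then*
$$\Big|\Big\langle\int f\,d(\mu-\nu)-\int\nabla f(x)\cdot(y-x)\,d\pi\Big\rangle\Big|\lesssim\Big\langle\int|w|^2\sup_{[x,x+w]}|\nabla^2f|\,d\pi\Big\rangle+\log\ell\,\|\nabla^2f\|_1+\ell^{-1}.$$
*The same holds with $Z^+,H^+,\mu^+$ in place of $Z,H,\mu$.*

*Proof.* We compute $T=\langle\int f(y-H(y))\,dZ\rangle$ in two ways.

First expand $f(x+w)$ about $x$ under $\pi$. In the linear term, replacing $H(y)$ by $H(x)$ costs $O(\ell^5/R)$, and $\langle\int\nabla f\cdot H\,d\nu\rangle=0$. So $T=\langle\int f\,d\nu+\int\nabla f\cdot(y-x)d\pi\rangle$ up to the first and third errors.

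For the second computation, subtract $f(x_i)$ from the $i$th summand, using $\mathbb E[Z(\{y_i\})\mid X]=1$. We may then replace its weight by $b_i/(1-\varepsilon)$. Up to $O(\ell^2/R)$, we may also replace $H(y_i)$ by the sum in (2) at $x_i$ with the term $j=i$ omitted.

Given $X$, this sum is independent of $(b_i,\xi_i)$. As in Lemma 1d), it is within $O(R^{-1/4})$ in $W_1$ of $\mathcal N(0,\varepsilon V(x_i)/(1-\varepsilon))$. The $i$th summand thus becomes the mean of $f$ under a Gaussian centred at $x_i$, whose covariance is $\sigma_i^2I+O(\log\ell)$ by (1).

Interpolating between this covariance and $\sigma_i^2I$ costs $O(\log\ell)\,P_{C\ell}|\nabla^2f|(x_i)$. Sum over $i$ and use $P_{C\ell}X\lesssim1$. This gives $T=\langle\int f\,d\mu\rangle$ up to the second and third errors. ∎

**Lemma 4.** $\|\nabla P_{s_0}m\|_2^2\lesssim D^3\ell^{-1/4}$.

*Proof.* Apply Lemma 3 to the optimal plan from $\mu$ to $Z^+$, with $f=P_{2s_0}m$. Near good points, $|w|+|\nabla f|\lesssim D$ and $|\nabla^2f|\lesssim D\ell^{-1/4}$. Therefore
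$$\Big\langle\int\nabla f\cdot\nabla m\,d\mu\Big\rangle=\Big\langle\int f\,d(\mu^+-\mu)\Big\rangle+O(D^3\ell^{-1/4}).$$
By the heat equation, $\mu-\mu^+$ is the divergence of
$$\frac12\sum_i\int_{(\sigma_i^+)^2}^{\sigma_i^2}\nabla\gamma_\tau(\cdot-x_i)\,d\tau.$$
This sum of independent terms has mean $O(\ell/L)$ and variance $O(s^2/\ell^2)$. The first term on the right is thus $O(D\eta)$.

On the left, replacing $\mu$ by $\rho$ costs $O(D^2\ell^{-1/2})$. Moving one factor $P_{s_0}$ onto $\nabla m$ then costs $O(\ell^7/L)$ and leaves $\langle\int\rho|\nabla P_{s_0}m|^2\rangle$. ∎

Put $J(\phi;Z)=\int\phi\,dZ-\int\phi^*d\mu$. The next lemma shows that the last few misses act on the optimal potential essentially by adding $h$.

**Lemma 5.** $\langle J(\psi^++h;Z)\rangle\ge\frac12\mathcal R(\mu)-CD^2\ell^{-1/4}$.

*Proof.* Let $\phi$ be either $\psi^+$ or $\psi-h$. In both cases $e_1=\phi-g^+$ has gradient $O(D)$ near good points and $O(\ell^3)$ everywhere. The same holds for $e_2=\phi^*-g^+$, by the optimality condition at the maximizer defining $\phi^*$. Also $|e_1-e_2|\lesssim\ell^6$.

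Maximizers lie within $O(\ell^3)$ of $x$. Expanding $h$ about $x$ and completing the square gives
$$(\phi+h)^*(x)=\phi^*(x+\nabla h(x))+h(x)+\tfrac12|\nabla h(x)|^2+O(\ell^7/R).\tag{7}$$
Up to $O(N\ell^7/R)$ and a term that does not depend on $\phi$, the difference $J(\phi+h;Z)-J(\phi;Z^+)$ therefore equals
$$\int e_1\,d(Z-Z^+)-\int[e_2(x+\nabla h)-e_2(x)]\,d\mu.\tag{8}$$

We estimate (8), measuring all errors by $\langle|\cdot|\rangle$. Replacing $\mu$ by $\rho$ costs $O(D\|\nabla h\|_2\|\mu-\rho\|_2+\ell^{-1})=O(D\ell^{-1/4})$. Write the bracket as an integral along $x+\tau\nabla h(x)$ and change variables. Up to $O(\ell^5/R)$, the second integral becomes
$$\int\rho\,\nabla e_2\cdot\nabla h=\int e_2\,\theta_R*(Z-Z^+).$$
Since $|\mathcal Lh|\lesssim\ell/R$, we may replace $e_2$ by $e_1$ here. What remains of (8) is
$$\int(e_1-\theta_1*e_1)\,d(Z-Z^+)-\int\nabla e_1\cdot\big(\nabla\Theta*(Z-Z^+)\big),$$
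where $\Theta$ is the sum of $\Theta_r$ over dyadic $1\le r<R$.

The first term costs $O(D\eta)$. Given $\mathcal F$, the weights of $Z-Z^+$ on the dots of $Z^+$ are exchangeable, sum to zero and have variance $O(\eta)$. Since $\int|\nabla\Theta|^2\lesssim\log R$, we get $\|\nabla\Theta*(Z-Z^+)\|_2^2\lesssim\eta\log\ell$. Altogether, (8) costs $O(D^2\ell^{-1/4})$.

Subtract the resulting identities for the two choices of $\phi$:
$$\langle J(\psi^++h;Z)-J(\psi;Z)\rangle=\langle J(\psi^+;Z^+)-J(\psi-h;Z^+)\rangle+O(D^2\ell^{-1/4}).$$
The first term on the right is nonnegative because $\psi^+$ is optimal. ∎

Let $\hat\psi=\psi^++h$ and $\hat u=\hat\psi^*$, and define the duality gap
$$G(x,y)=\tfrac12|x-y|^2+\hat u(x)-\hat\psi(y)\ge0.$$
Its gradient in $x$ is $-w+\nabla\hat u(x)-H(y)$. As $\hat\psi-g=\psi^+-g^+$, the difference $\nabla\hat u-H$ is $O(D)$ near good points and $O(\ell^3)$ everywhere. Integrating from $x=y-H(y)$ gives
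$$G\ge|w|^2/4\quad\text{if }|w|\ge\ell^4,\text{ or if }y\text{ is good and }|w|\ge CD.\tag{9}$$

**Lemma 6.** *For every predictor $\nu$, with optimal plan $\pi$ to $Z$,*
$$0\le\Big\langle\int G\,d\pi\Big\rangle\le\mathcal R(\nu)-\mathcal R(\mu)+CD^3\ell^{-1/8}.$$

*Proof.* By (7) and Lemma 1d), $\mathbb E[\hat u\mid X]=\Phi+O(\ell^{-1})$, where
$$\Phi(x)=\big(\mathcal N(0,S(x))*m\big)(x)+\tfrac12\operatorname{tr}S(x).$$
Since $\nu$ and $\mu$ depend only on $X$, Lemma 5 gives
$$\tfrac12\big(\mathcal R(\nu)-\mathcal R(\mu)\big)\ge\Big\langle\int G\,d\pi-\int\Phi\,d(\nu-\mu)\Big\rangle-CD^2\ell^{-1/4}.$$

By (1), $\nabla\Phi=\mathcal N(0,S(x))*\nabla m+O(\ell^{-1})$. This is $O(\ell^3)$ everywhere and $O(D)$ near good points. Because $S\ge2s_0I$, for $|x-x_0|\le\sqrt s$ we also have
$$|\nabla\Phi(x)|\lesssim E(x_0):=P_{Cs}|\nabla P_{s_0}m|(x_0)+\ell^{-1}.$$

Glue $\pi$ to the optimal plan from $\mu$ to $Z$, obtaining triples $(x,y,x_0)$. Then $|x-x_0|\le|w|+CD$ for good $y$, and $|x-x_0|\le|w|+C\ell^3$ always. Consider separately $|w|\le C'D$, $C'D<|w|\le\ell^4$ and $|w|>\ell^4$, with $C'$ large. In each case (9) gives
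$$\Phi(x)-\Phi(x_0)\le\tfrac12G(x,y)+CD\,E(x_0)+C\ell^7\mathbf 1_{\{y\text{ bad}\}}.$$
Integrate, using $\mu\lesssim1$ and Lemma 4. ∎

Taking the infimum over $\nu$ in Lemma 6 proves **Theorem 1a)**.

**Lemma 7.** *If $\mathcal E=\mathcal E(\nu)\le\ell$ and $r\ge1$, then*
$$\langle W_1(P_{r^2}\nu,P_{r^2}\mu)\rangle\lesssim\sqrt{\mathcal E}+(D^2+\mathcal E)/r+\ell^{-1}.$$

*Proof.* Lemma 6 and (9) give $\langle\int|w|^2d\pi\rangle\lesssim D^2+\mathcal E$. Let $\zeta(x)$ be the mean of $y-x$ given $x$ under $\mathbb E[\pi\mid X]$. The predictor $(\mathrm{id}+\zeta)_\#\nu$ has risk at most $\mathcal R(\nu)-\langle\int|\zeta|^2d\nu\rangle$. Hence $\langle\int|\zeta|^2d\nu\rangle\le\mathcal E$.

Apply Lemma 3 to $f=P_{r^2}f_0$, where $f_0$ is an optimal 1-Lipschitz test function for the distance on the left. The linear term is at most $\sqrt{\mathcal E}$, and $|\nabla^2f|\lesssim1/r$. ∎

## D The Scale of Individual Heads

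Assume now that $\mathcal E(\nu)\le\ell^{-\kappa}=D^{-1000}$. Smoothing at variance $s_0/2$ turns a $W_1$ bound into an $L^1$ bound with a factor $O(s^{-1/2})$. Lemmas 6, 7 and 1c) therefore give
$$\Big\langle\int G\,d\pi\Big\rangle\lesssim D^{-1000},\qquad\|P_{s_0}(\nu-\rho)\|_1\lesssim\ell^{-1/4}\le D^{-2500}.\tag{10}$$
We first show that most translates of the cells have almost the same mass under $\nu$ as under $\rho$. We then show that the Fourier transforms of the cells have no common zero. This is a quantitative form of the criterion used for the Pompeiu problem [21].

Put $\delta=D^{-13}$ and $t=D^{-500}$. Let $p_i$ and $\mathcal C_i$ be the functions and cells for $(\mu,Z^+)$, and let $\bar x_i=y_i-H^+(y_i)$. Call $i$ *regular* if $b_i^+=1$, $\Lambda^+(y_i)\le D$, and the pointwise bounds of Sections A and B hold for $\mu$ and $Z^+$. For such $i$, the cells of all dots within distance one of $y_i$ have area $\asymp1$ and lie in $B_i=B(\bar x_i,CD)$.

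Let $I$ be the set of regular $i$ with no other dot of $Z^+$ closer than $\delta$. This set is $\mathcal F$-measurable. For $i\in I$, define
$$\chi_i=\min\big\{1,\big(2-(u^+-p_i)/t\big)_+\big\}.$$
As in (9), $\chi_i$ is supported in $B_i$. There $u^+-p_i$ is convex, with slope at least $\delta$ outside $\mathcal C_i$. Its level curves have length $O(D)$, so the coarea formula gives
$$\int|\chi_i-\mathbf 1_{\mathcal C_i}|\lesssim Dt/\delta=D^{-486}.\tag{11}$$
Put $A_i(z)=\int\chi_i(x+z)\,d(\nu-\rho)(x)$. Let $\bar A_i$ be the mean of $|A_i(z)|$ for $z\sim\mathcal N(0,S(y_i))$.

**Lemma 8.** $\langle\sum_{i\in I}\bar A_i\rangle\lesssim D^{-400}$.

*Proof.* For $|x-y_i|\le2\ell^4$, equation (7) gives
$$G(x,y_i)=(u^+-p_i)(x+\nabla h(y_i))+O(\ell^{-1}).$$
Together with (9), this shows that $G(x,y_i)\le t/2$ implies $\chi_i(x+\nabla h(y_i))=1$. Recall that $\mu(\mathcal C_i)=Z^+(\{y_i\})$. By (11), the negative parts satisfy
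$$\sum_{i\in I}A_i(\nabla h(y_i))_-\le\frac2t\int G\,d\pi+|Z-Z^+|(\mathbb T)+\int|\mu-\rho|+CND^{-486}.$$
The right side has expectation $O(ND^{-400})$.

On $|z|\le\ell^2$, the Lipschitz constant of $A_i$ is at most $C\ell(\nu+\rho)(B(y_i,\ell^3))$. These constants sum to $O(N\ell^7)$. By Lemma 1d), we may therefore replace $\nabla h(y_i)$ by a Gaussian vector, at total cost $O(N\ell^{-18})$.

It remains to use $|A_i|=2(A_i)_-+A_i$. The Gaussian mean of $A_i$ is at most $C\int\chi_i\,P_{Cs}|P_{s_0}(\nu-\rho)|$. The dots indexed by $I$ are $\delta$-separated, so $\sum_{i\in I}\chi_i\lesssim D^2\delta^{-2}$. Now apply (10). ∎

For $|k|\le2D$ and a small constant $c_1$, let
$$I(k)=\Big\{i\in I:\Big|\int_{\mathcal C_i}e^{\mathrm ik\cdot x}dx\Big|\ge c_1D^{-10}\Big\}.$$
Tile $\mathbb T$ by squares $Q$ of side between $\sqrt s$ and $2\sqrt s$. Call $Q$ *rich* if
$$\mathbb E\big[\#\{i\in I(k):\bar x_i\in Q\}\mid X\big]\ge c_1\delta^3s.$$

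**Lemma 9.** *For each such $k$, the squares that are not rich have expected total area $O(N/\ell)$.*

*Proof.* Call $(i,j)$ a *candidate* if $i\neq j$, $b_i^+=b_j^+=1$, $|x_j-y_i|\le1$, and no $y_l$ with $l\ne i,j$ is within distance one of $y_i$. This condition does not involve $\xi_j$. Condition on everything except $\xi_j$. Call a position of $y_j$ *admissible* if $\delta\le|y_j-y_i|\le2\delta$ and $i$ is regular for that position. Moving $y_j$ changes $\bar x_i$ by $O(1/R)$, so one disc $B_i$ serves for all admissible positions.

*Step 1: the other weights barely move.* Compare two admissible positions, marking the second by primes. Normalize the potentials so that $p_i'=p_i$. On $B_i$, the function $p_j-p_i$ is affine with slope at most $2\delta$, and it is nonpositive on $\mathcal C_i$. Hence
$$|\max(p_i',p_j')-\max(p_i,p_j)|\le C_2\delta D\quad\text{on }B_i.$$
We claim that $|p_l'-p_l|\le C_2\delta D$ for all $l\ne i,j$.

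Suppose that the largest of the constants $p_l'-p_l$ is $\tau>C_2\delta D$, and let $\mathcal S$ be the set of indices attaining it. The potential increases by at least $\tau$ on $\bigcup_{l\in\mathcal S}\mathcal C_l$. It increases by less than $\tau$ on $\bigcup_{l\notin\mathcal S}\mathcal C_l'$, where the union includes $i$ and $j$. These two nonempty closed sets are disjoint, and their $\mu$-masses sum to $N$. This is impossible, since $\mu>0$ and $\mathbb T$ is connected. The lower bound is symmetric.

*Step 2: the pair bisects an almost fixed convex set.* Let $q=\min_{l\ne i,j}(p_i-p_l)$ and $\Omega=\{q\ge0\}$. On $B_i$, $q$ is concave with slope at least one. By the coarea formula, $\{|q|\le C\delta D\}\cap B_i$ has area $O(\delta D^2)$. Moreover,
$$\Omega\subset\mathcal C_i\cup\mathcal C_j\subset\{q\ge-C\delta D\}.$$
So $\mu(\Omega)=2\mu(\mathcal C_i)+O(\delta D^2)$. By Step 1, $\Omega$ changes by area $O(\delta D^2)$ between admissible positions. The cell $\mathcal C_i$ is the intersection of $\Omega$ with a half-plane with inner normal $e=(y_i-y_j)/|y_i-y_j|$.

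Fix $\Omega$ from one admissible position. Let $\Omega_e$ be its intersection with the half-plane with inner normal $e$ that bisects its $\mu$-mass. For every admissible position,
$$|\mathcal C_i\,\triangle\,\Omega_e|\lesssim\delta D^2=D^{-11}.\tag{12}$$

*Step 3: some direction detects $k$.* If $|k|\le c/D$, then $I(k)=I$. Otherwise let $e_0=k/|k|$, and let $e_1$ make the angle $\alpha=cD^{-2}$ with $e_0$. The two bisecting lines meet at a point $x_*\in\Omega$, and $W=\Omega_{e_0}\triangle\Omega_{e_1}$ is a double wedge.

Each half of $\Omega$ is convex, with area $\asymp1$ and diameter $O(D)$, so it contains a disc of radius $c/D$. By convexity, $\Omega$ contains such a disc centred on the first line. Hence $|W|\gtrsim\alpha D^{-2}\asymp D^{-4}$.

On $W$ we have $|k\cdot(x-x_*)|\le1$, and $k\cdot(x-x_*)$ has the sign of $\mathbf 1_{\Omega_{e_0}}-\mathbf 1_{\Omega_{e_1}}$. Half of $W$ lies at distance $\gtrsim|W|/D$ from the first line. Therefore
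$$\Big|\int_{\Omega_{e_0}}e^{\mathrm ik\cdot x}-\int_{\Omega_{e_1}}e^{\mathrm ik\cdot x}\Big|\ge\int_W|\sin k\cdot(x-x_*)|\gtrsim\frac{|k||W|^2}{D}\gtrsim D^{-10}.$$
One of the two integrals thus has modulus $\gtrsim D^{-10}$. The map $e\mapsto\mathbf 1_{\Omega_e}$ is $CD^2$-Lipschitz into $L^1$, so this persists on an arc of length $\delta$.

By (12), there is a sector of the annulus, of area $\asymp\delta^3$, in which every admissible position gives $i\in I(k)$. If no position is admissible, choose any such sector. The conditional density of $y_j$ on the sector is bounded below, because $|x_j-y_i|\le1$ and $a>0$.

*Step 4: counting candidates.* Consider a box of side ten. With probability bounded below, it contains exactly two of the points $y_l$, both within $1/4$ of its centre, and both with $|\xi_l|\le1/2$ and $b_l^+=1$. These two points form a candidate.

In a square of side $c\sqrt s$, the marked points are within $O(s/N)$ in total variation of a Poisson process, for which disjoint boxes are independent. The square therefore contains $\gtrsim s$ candidates, except with probability $O(\ell^{-10})$. Take a union bound over the $O(\ell^2)$ grid squares of this size within distance $C\ell$ of $Q$. Since $H^+$ is almost constant there, with probability $1-O(\ell^{-8})$ there are $\gtrsim s$ candidates with $\bar x_i\in Q$ for every position of $y_j$.

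A given $i$ is in at most one candidate $(i,j)$ with $|y_j-y_i|\le2\delta$. Outside an event of probability $O(\ell^{-8})$ for $X$, Step 3 thus gives
$$\mathbb E[\#\{i\in I(k):\bar x_i\in Q\}\mid X]\ge c\delta^3s-\mathbb E[\#\{i\text{ not regular}:b_i^+=1,\ \bar x_i\in Q\}\mid X].$$
Summed over $Q$, the last term has expectation $O(N\ell^{-10})$. Markov's inequality completes the proof. ∎

**Proof of Theorem 1b).** Let $\varphi=D^2\varphi_1(D\,\cdot)$, where $\varphi_1$ is a Schwartz function with integral one and Fourier support in the unit disc. Put $\beta=D^{-12}$. A smooth partition of unity splits $\varphi$ into $O(D^{26})$ pieces $\varphi^k$. Each has Fourier transform supported in $B(k,\beta)$, with derivatives of order $n$ bounded by $C_n\beta^{-n}$.

Fix a piece, and take $i\in I(k)$ with $\bar x_i\in Q$. Set $\chi=\chi_i(\bar x_i-\cdot)$, so that $\chi*(\nu-\rho)=A_i(\bar x_i-\cdot)$. The $n$th derivatives of $\hat\chi$ are $O(D^n)$. By (11), $|\hat\chi|\gtrsim D^{-10}$ on $B(k,\beta)$. Dividing Fourier transforms, as in Wiener's lemma, gives
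$$\varphi^k=\omega*\chi,\qquad|\omega(z)|\lesssim\bar\omega(z):=D^{10}\beta^2(1+\beta|z|)^{-3}.$$

The density of $\mathcal N(0,S(y_i))$ is $\gtrsim1/s$ on $B(0,C\sqrt s)$. Splitting $\omega$ at radius $\sqrt s$ therefore gives
$$\int_Q|\varphi^k*(\nu-\rho)|\lesssim D^{10}s\bar A_i+T_Q,\qquad T_Q=\int_Q\big(\bar\omega\mathbf 1_{\{|z|\ge\sqrt s/2\}}\big)*(\nu+\rho).$$
Here $\sum_QT_Q\lesssim ND^{22}\ell^{-1/4}$.

The left side and $T_Q$ depend only on $X$. Sum over $i\in I(k)$ with $\bar x_i\in Q$, take the expectation given $X$, and divide by the expected number of terms. By Lemma 8, the rich squares contribute $O(D^{10}\delta^{-3}D^{-400})$ to $\|\varphi^k*(\nu-\rho)\|_1$.

On any other square the integral is at most $C\int_Q(1+P_{s_0}\nu)+CT_Q$. By Lemma 9 and (10), these squares contribute $O(D^{22}\ell^{-1/4})$. Summing over the pieces and using Lemma 1c), we obtain
$$\|\varphi*(\nu-\mu)\|_1\lesssim D^{-300}.$$

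Finally, view $W_1$ as a norm on measures of total mass zero. Replacing $\nu-\mu$ by $\varphi*(\nu-\mu)$ costs $O(1/D)$ per person. Applying $P_{r^2}$ next costs $O(rD^{-300})$. Convolution with $\varphi$ is bounded in this norm, so Lemma 7 controls what is left. With $r=D^3$, the total is $O(1/D)$. ∎

**Proof of Theorem 1c).** Let $f$ depend on $X$, with $|f|$ and $|\nabla f|$ bounded independently of $N$. Part b) and Lemma 1c) give $\langle\int f\,d(\nu-\rho)\rangle\to0$. Sandwich the indicator in c) between Lipschitz functions of the distance to the nearest head. It remains to observe that
$$\mathbb P(\min_i|x-x_i|\le r)=1-e^{-\pi r^2\rho(x)}+o(1)$$
uniformly in $x$, and that the limit is continuous in $r$. ∎

## E Proofs of Theorems 2 and 3

**Proof of Theorem 2.** Fix $\lambda\ge0$ with $\lambda\ne1$. Put $f=\Delta^{-1}P_s(\mu_\lambda-\mu)$ and $F=\nabla f$. At each point, $F$ is a sum of independent terms bounded by $O(s^{-1/2})$, and its mean is $o(1)$.

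Let $v_i=\lambda^2\sigma_i^2+s$ and $v_i'=\sigma_i^2+s$. By Plancherel's theorem and Frullani's integral, the square of the $i$th term has spatial integral
$$\frac1{4\pi}\log\frac{(v_i+v_i')^2}{4v_iv_i'}+o(1).$$
Hence
$$\|F\|_2^2=\frac1{2\pi}\log\frac{1+\lambda^2}{2\lambda}+o(1)\quad(\lambda>0),\qquad\|F\|_2^2=\frac{\log\ell}{8\pi}+O(1)\quad(\lambda=0).$$
The pointwise variances are comparable throughout $\mathbb T$, so Rosenthal's inequality gives $\|F\|_4\lesssim\|F\|_2$ for large $N$.

We use Lipschitz truncation [24], a standard device in matching lower bounds. For each $\tau>0$, there is a $C\tau$-Lipschitz function $f_\tau$ equal to $f$ outside a set of area at most $C\tau^{-4}\int|F|^4$. Hölder's inequality gives
$$\Big\langle\int F\cdot\nabla f_\tau\Big\rangle\ge\|F\|_2^2-C\tau^{-2}\|F\|_4^4.$$
Take $\tau$ to be a large constant times $\|F\|_2$. Testing against $-f_\tau$ shows that
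$$\langle W_1(\mu_\lambda,\mu)\rangle\ge\langle W_1(P_s\mu_\lambda,P_s\mu)\rangle\gtrsim\|F\|_2.$$
If $\mathcal E(\mu_\lambda)\ge\log\ell$, there is nothing to prove. Otherwise Lemma 7 with $r=\sqrt s$ gives $\|F\|_2\lesssim\sqrt{\mathcal E(\mu_\lambda)}+o(1)$. Both claims follow. ∎

**Proof of Theorem 3.** For a), use $W_2^2(\nu,X)\le2W_2^2(\nu,Z)+2W_2^2(Z,X)$ and $\mathcal R(\nu)\le\mathcal R(X)\le2a^2$.

For b), take partial plans from $\nu$ to $\mathbf z$ and from $\mathbf z$ to $X$. Glue them along the part of $\mathbf z$ that both use. The unmatched mass of the glued plan is at most the sum of the two unmatched masses, so
$$U_\tau(\nu,X)\le2U_\tau(\nu,\mathbf z)+2U_\tau(\mathbf z,X).$$
Matching each retained dot to its own head gives $\mathbb EU_\tau(\nu,\mathbf z)\le\mathbb EU_\tau(X,\mathbf z)\le N(2a^2+\tau\varepsilon)$. ∎
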